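\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\PRev}{PRev}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Tight Tradeoffs for the Representation and Sampling Complexity\\ of Revenue Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unit-demand buyer has correlated values in $[1,H]$ for $m$ items. Dughmi, Han and Nisan showed that, for $H<2^{m/400}$, auctions described by $2^{m/400}$ bits may lose a factor $\Omega(\log H)$ of the optimal revenue. We determine the loss for all $m\ge2$, all $H\ge 2$, and every description length $C$ above $O(m\log\log 2H)$. Up to absolute constants, the best representation language loses the factor
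\[
1+\left(\frac{\log H}{C^{2/(m+1)}}\right)^{\frac{m-1}{m+1}}.
\]
We also determine, up to absolute constants, the best approximation ratio attainable from any given number of samples.
\end{abstract}

\section{Introduction}

How much revenue must a seller give up if the auction has to have a short description, or has to be learned from few samples? We answer both questions, up to constant factors, for a single buyer with arbitrarily correlated values.

\subsection{Background}

For one item, a posted price is optimal \cite{Mye}. For several items with unbounded correlated values, no menu of bounded size guarantees a positive fraction of the optimal revenue \cite{BCKW,HN}. The distributions behind these separations are explicit, so their good auctions are large but have short descriptions.

Dughmi, Han and Nisan \cite{DHN} proved a lower bound that holds for every way of describing auctions. For every representation language and every $H<2^{m/400}$, they give a distribution on $[1,H]^m$ from which auctions of complexity $2^{m/400}$ earn an $O(1/\log H)$ fraction of the optimum. They also show that complexity $(\log H+\log m)^{O(m)}$ suffices for a constant fraction. Their lower bound does not grow with $H$, and it says nothing when $m$ is small or $H$ is large.

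Later work has mostly changed the question. Chawla, Teng and Tzamos \cite{CTT} prove a lower bound on description length against the buy-many benchmark. Sample bounds are known under independence \cite{GW} and under structured correlation \cite{BCD}. The menu size needed for nearly optimal revenue is studied in \cite{BGN,Gon}. To our knowledge, the theorem of \cite{DHN} remains the strongest published lower bound for the original problem.

\subsection{Our Setting}

We use the model of \cite{DHN}. A unit-demand buyer has a valuation drawn from a distribution $\D$ on $[1,H]^m$, and an auction is a menu of priced lotteries. A \emph{representation language} is any map from binary strings to auctions. The \emph{complexity} of an auction is the length of its shortest name.

Throughout, $m\ge2$ and $H\ge2$, logarithms are binary, and $\log^+x=\max\{0,\log x\}$. Unless stated otherwise, all implied constants are absolute. In particular they do not depend on $m$.

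\subsection{Our Results}

Define
\[
\theta=\frac{m-1}{m+1},\qquad
\rho=\rho(m,H,C)=1+\left(\frac{\log H}{C^{2/(m+1)}}\right)^{\theta}.
\]
Our main result is the following pair of bounds.

\begin{theorem}\label{thm:lower}
For every $m$, $H$, $C\ge1$ and every representation language, there is a distribution on $[1,H]^m$ from which every auction of complexity at most $C$ earns an $O(1/\rho)$ fraction of the optimal revenue.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $m$, $H$ and $C\ge1$ there is a representation language with the following property. For every distribution on $[1,H]^m$, some auction of complexity at most $C+O(m\log\log 2H)$ earns an $\Omega(1/\rho)$ fraction of the optimal revenue. This auction has at most $\max\{C,m\}$ nonzero menu entries.
\end{theorem}

The bounds match once $C$ exceeds a constant times $m\log\log2H$. They strengthen the main theorem of \cite{DHN} in three ways.
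\begin{enumerate}
\item The $\Omega(\log H)$ barrier holds for every $C\le2^{O(m)}$, and for \emph{doubly} exponential $H\le 2^{2^{O(m)}}$. By Theorem~\ref{thm:upper}, neither range can be extended as $H\to\infty$.
\item Fix a sufficiently large constant $\alpha$. For large $H$, an $\alpha$-approximation takes $(\Theta(\log H))^{(m+1)/2}$ bits, with constants depending only on $\alpha$. The earlier bounds were $2^{m/400}$ and $(\log H+\log m)^{O(m)}$.
\item The tradeoff is tight for every number of items. For two items the ratio is $\Theta(1+(\log H)^{1/3}/C^{2/9})$.
\end{enumerate}

In \cite{DHN}, the lower bound on samples is deduced from the one on descriptions. The tight answers turn out to be quite different. Say that a randomized algorithm has \emph{ratio} $\alpha$ if, for every $\D$ on $[1,H]^m$, the expected revenue of its output is at least a $1/\alpha$ fraction of the optimum.

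\begin{theorem}\label{thm:samples}
The best ratio of an algorithm that receives $t\ge1$ independent samples is
\[
\Theta\Big(1+\log^+(H/t)+\min\{m,\log H\}\cdot\min\{1,H/t\}^{2/m}\Big).
\]
\end{theorem}

Thus, when $m$ and $H$ are large, an $\alpha$-approximation as above takes $H\cdot(\Theta(\min\{m,\log H\}))^{m/2}$ samples.

The lower bounds combine the random instances and union bound of \cite{DHN} with the layered lotteries of \cite{BCKW,HN}. The new step is Lemma~\ref{lem:max}. It bounds the contribution of large payments for all menus at once, so that the union bound has to handle only small payments.

For Theorem~\ref{thm:upper} we group prices into dyadic levels and look at the gaps between levels, as in \cite{HN,PSW}. The new step is Lemma~\ref{lem:target}, which lets us serve fewer buyers but charge them more. It uses Macbeath regions and random points in caps, which are standard tools for approximating a single convex body \cite{BL,NNR,AFM}. Here they are applied to a nested sequence of bodies.

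The algorithm for Theorem~\ref{thm:samples} only has to solve the usual linear program on the sample. The language of Theorem~\ref{thm:upper} comes from the probabilistic method, and we leave open whether an explicit language does as well.

\section{Preliminaries}

\subsection{The Model}

Write $\|v\|=\max_i|v_i|$, write $|v|$ for the Euclidean norm, and let $\one=(1,\dots,1)$. The set of lotteries is $\Delta=\{x\in\RR_+^m:\sum_ix_i\le1\}$. A \emph{menu} is a closed set $M\subseteq\Delta\times\RR_+$ containing $(0,0)$. A buyer with valuation $v$ obtains utility
\[
U_M(v)=\max_{(x,p)\in M}(v\cdot x-p),
\]
breaks ties toward higher prices, and pays $\Rev(M,v)$. We put $\Rev(M,\D)=\Ex_{v\sim\D}\Rev(M,v)$ and $\Rev(\D)=\sup_M\Rev(M,\D)$.

\subsection{Auction Complexity and Benchmarks}

Any language has fewer than $2^{C+1}$ auctions of complexity at most $C$. A \emph{uniform price} offers every item at the same price. The best revenue of a uniform price is $\PRev(\D)=\sup_p p\Pr[\|v\|\ge p]$. For $\D$ on $[1,H]^m$,
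\begin{equation}\label{eq:prev}
\PRev(\D)\ge1,\qquad \Ex\|v\|\le(1+\ln H)\PRev(\D),
\end{equation}
where the second bound follows by integrating the tail.

Payments are discontinuous in $v$. The usual remedy is to discount prices and compare utilities \cite{BBHM,BCKW,CTT}. Let $M/2$ be $M$ with all prices halved, and let $\Psi_M(v)=U_M(2v)-2U_M(v)$.

\begin{fact}\label{fact:psi}
$\Rev(M,v)\le\Psi_M(v)\le2\Rev(M/2,v)$, and $|\Psi_M(v)-\Psi_M(v')|\le4\|v-v'\|$.
\end{fact}

\begin{proof}
If $v$ buys $(x,p)$, then $U_M(2v)\ge2v\cdot x-p=2U_M(v)+p$. If $2v$ buys $(x',p')$, then $2U_M(v)\ge U_M(2v)-p'$, and $v$ pays $p'/2$ in $M/2$. Finally, $U_M$ is $1$-Lipschitz for $\|\cdot\|$.
\end{proof}

\subsection{Convex Geometry}

Let $\BB$ be the Euclidean unit ball of $\RR^m$. For $0<\delta\le1$, a cap of $\BB$ of height $\delta$ contains a cone of height $\delta$ and base radius $\sqrt\delta$. The volume of $\BB$ is at most twice that of the unit ball of $\RR^{m-1}$, and $2m\le2^m$. Hence
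\begin{equation}\label{eq:ballcap}
\vol(\text{cap of height }\delta)\ge2^{-m}\delta^{(m+1)/2}\vol(\BB).
\end{equation}

``Symmetric'' means symmetric about the origin, and $S^\circ=\{u:u\cdot y\le1\text{ for all }y\in S\}$. We use Milman's theorem on $M$-ellipsoids.

\begin{fact}[\cite{Mil}; see {\cite[Chapter 7]{Pis}}]\label{fact:milman}
There is an absolute constant $\beta$ such that every symmetric convex body $S\subset\RR^m$ has a symmetric ellipsoid $\mathcal E$ for which $S$ is covered by $\beta^m$ translates of $\mathcal E$, and $S^\circ$ by $\beta^m$ translates of $\mathcal E^\circ$.
\end{fact}

\begin{lemma}\label{lem:chain}
Let $S\subseteq S'$ be symmetric convex bodies in $\RR^m$ with $\vol(S')\le16^m\vol(S)$, and let $0<\delta\le1$. Suppose $y_1,\dots,y_n\in S'$ and $u_1,\dots,u_n\in S^\circ$ satisfy $u_i\cdot(y_i-y_{i'})\ge\delta$ for all $i'<i$. Then $n\le2^{O(m)}\delta^{-(m+1)/2}$.
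\end{lemma}

\begin{proof}
First let $S=S'=\BB$. The set $y_i+\{y\in\BB:u_i\cdot y>(1-\delta)|u_i|\}$ misses $y_{i'}+\BB$ for every $i'<i$. These $n$ sets are therefore disjoint subsets of $2\BB$, and \eqref{eq:ballcap} gives $n\le4^m\delta^{-(m+1)/2}$.

In general, change coordinates so that the ellipsoid of Fact~\ref{fact:milman} for $S$ is $\BB$. A maximal packing of translates of $S/2$ centered in $S'$ shows that $48^m$ translates of $S$ cover $S'$. Keeping a $2^{-O(m)}$ fraction of the sequence, we may thus assume that $|y_i-\bar y|\le1$ and $|u_i-\bar u|\le1$ for some $\bar y,\bar u$.

The segment $[-u_i,u_i]$ is covered by $\beta^m$ unit balls, so $|\bar u|\le\beta^m+1$. Keeping another $2^{-O(m)}$ fraction, we may assume that the numbers $\bar u\cdot y_i$ lie in an interval of length $2$. In the Euclidean norm $(|y|^2+(\bar u\cdot y)^2)^{1/2}$, the remaining $y_i$ are within $\sqrt8$ of each other, and the $u_i$ have dual norm at most $\sqrt2$. After translating and scaling, the first case applies with $\delta/4$.
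\end{proof}

The next lemma is Bronshtein's entropy bound \cite{Bro}, which builds on \cite{Dud}. We include a proof because we need the dependence on $m$.

\begin{lemma}\label{lem:net}
For $0<\tau\le1$, the nonempty compact convex subsets of $\Delta$ have a $\tau$-net $\mathcal N_\tau$ in Hausdorff distance with $\log|\mathcal N_\tau|\le2^{O(m)}\tau^{-(m-1)/2}$.
\end{lemma}

\begin{proof}
For $\eps\le2$, let $Z$ be a $\sqrt\eps$-net of the sphere of radius $3$, of size $2^{O(m)}\eps^{-(m-1)/2}$. Let $P,P'$ be at Hausdorff distance $\lambda$. After possibly swapping them, there are a unit vector $u$ and $x\in P$ with $u\cdot x=\lambda+\max_{y\in P'}u\cdot y$. Choose $s\ge2$ with $|x+su|=3$, and $z=x+su+\zeta\in Z$ with $|\zeta|\le\sqrt\eps$. Then
\[
\dist(z,P)\le|su+\zeta|\le s+u\cdot\zeta+\eps/4,\qquad
\dist(z,P')\ge s+u\cdot\zeta+\lambda.
\]
So $\lambda\le\eps/4+\max_{z\in Z}|\dist(z,P)-\dist(z,P')|$.

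Within a family of diameter at most $\eps$, each $\dist(z,\cdot)$ ranges over an interval of length $\eps$. Recording the quarter in which it lies splits the family into $4^{|Z|}$ families of diameter at most $\eps/2$. Start at $\eps=2$, repeat until the diameter is at most $\tau$, and sum the geometric series.
\end{proof}

\section{Sampling Without Over-Fitting}\label{sec:sampling}

The optimal auction for a sample can over-fit badly \cite{DHN}. We show that it is enough to halve its prices and to hedge with a random uniform price. In this section let
\[
L=\lfloor\log H\rfloor+1,\qquad \sigma=\frac2{m+8},\qquad
\eps_j=\min\{1,(2^j/t)^\sigma\},\qquad A=\sum_{j=1}^L\eps_j.
\]

\noindent\textbf{Sample, Optimize and Discount.} With probability $1/3$ each, output:
\begin{enumerate}
\item the menu $\hat M/2$, where $\hat M$ is optimal for the empirical distribution $\hat\D$;
\item the uniform price $1$;
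\item the uniform price $2^{j-1}$, where $j$ is drawn with probability $\eps_j/A$.
\end{enumerate}

\begin{proposition}[Upper bound of Theorem~\ref{thm:samples}]
This algorithm has the ratio stated in Theorem~\ref{thm:samples}.
\end{proposition}

\begin{proof}
We first count utility functions on $[0,1]^m$. Fix $M$ and $0<\eps\le1$, and start from the submenu $\{(0,0)\}$. While some $w\in[0,1]^m$ loses more than $\eps$ by being restricted to the submenu, add the entry $(x,p)$ that $w$ buys in $M$. These entries have $\ell_1$-norm at most $2$, and the functionals $(w,-1)$ lie in $[-1,1]^{m+1}$. By Lemma~\ref{lem:chain} in dimension $m+1$, the process stops after $2^{O(m)}\eps^{-(m+2)/2}$ steps. Now round all coordinates to multiples of $\eps/(m+1)$. This gives the functions $U_M$ on $[0,1]^m$ a uniform $2\eps$-net whose size has logarithm at most $2^{O(m)}\eps^{-(m+4)/2}$.

Let $I_j=\{v:2^{j-1}\le\|v\|<2^j\}$ and $p_j=\D(I_j)$. On $I_j$ we have
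\[
2^{-j-1}\Psi_M(v)=f(v/2^j)-2f(v/2^{j+1})\in[0,1],
\]
where $f(w)=2^{-j-1}U_M(2^{j+1}w)$ is the utility function of another menu. So the functions $2^{-j-1}\Psi_M1_{I_j}$ have a uniform $\eps$-net of size $2^\Lambda$, where $\Lambda=2^{O(m)}\eps^{-(m+4)/2}$. We may take its members to be $[0,1]$-valued and to vanish outside $I_j$.

Let $Z_j$ be the supremum over $M$ of the absolute difference between the means of $2^{-j-1}\Psi_M1_{I_j}$ under $\D$ and $\hat\D$. Always $\Ex Z_j\le2p_j$. Bernstein's inequality and a union bound over the net give
\[
\Ex Z_j\le2\eps p_j+O\big(\sqrt{p_j\Lambda/t}+\Lambda/t\big).
\]
Take $\eps=c(tp_j)^{-\sigma}$ with $c$ a large constant. If $\eps\le1$, then $\Lambda\le\eps^2tp_j$. In all cases, therefore,
\[
2^j\Ex Z_j=O\big(2^jp_j\min\{1,(tp_j)^{-\sigma}\}\big)=O\big(\eps_j(1+2^jp_j)\big),
\]
where we used $2^jp_j(tp_j)^{-\sigma}=(2^j/t)^\sigma(2^jp_j)^{1-\sigma}$.

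Put $Z=\sum_j2^{j+1}Z_j$. Two applications of Fact~\ref{fact:psi} give
\[
\Rev(\D)\le2\Rev(\hat M,\hat\D)+Z\le4\Rev(\hat M/2,\D)+3Z.
\]
Option 2 earns $1$, and option 3 earns at least $\sum_j\eps_j2^{j-1}p_j/A$. So $\Ex Z$ is $O(A)$ times the revenue of the algorithm, and the ratio is $O(1+A)$.

At most $\log^+(H/t)+2$ terms of $A$ have $2^j>t$. The others form a geometric progression with sum $O(\min\{m,L\}\,x^{m/(m+8)})$, where $x=\min\{1,H/t\}^{2/m}$. If $x\ge m^{-5}$, then $x^{m/(m+8)}\le m^{40/(m+8)}x=O(x)$. Otherwise $x^{m/(m+8)}\le1/m$. The claimed bound follows.
\end{proof}

\section{Constructions of Succinct Approximating Auctions}\label{sec:upper}

In this section $L=\lceil\log H\rceil$, and $\mu$ is Lebesgue measure on $\RR^m$ scaled so that $\mu(\Delta)=1$. Until Section~\ref{sec:language}, fix a finitely supported $\D$ on $[1,H]^m$ and an optimal menu $M$ for it.

We build a random menu that depends on $M$ and has good revenue. We then show that such a menu can be guessed without knowing $M$, with probability that is not too small. A long enough list of guesses will be our language.

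\subsection{From Prices to Nested Bodies}

For $j\ge0$ let
\[
K_j=\conv\{x:(x,p)\in M,\ p\le2^j\},\qquad
P_j=\tfrac12K_j+\tfrac12\{y\in\RR^m_+:|y|\le1/\sqrt m\}.
\]
Then $0\in P_0\subseteq P_1\subseteq\dots\subseteq\Delta$. Put $h_j(v)=\max_{z\in P_j}v\cdot z$ and $G_j=2^{j-4}$.

Call a valuation in the support \emph{active} if it pays more than $2$. Every active $v$ has a \emph{level} $j=j(v)\in\{1,\dots,L\}$ with
\begin{equation}\label{eq:level}
h_j(v)-h_{j-1}(v)\ge G_j,\qquad \Rev(M,v)\le32G_j.
\end{equation}
Indeed, suppose its payment lies in $(2^i,2^{i+1}]$. It values its lottery at least $2^{i-1}$ above every lottery of price at most $2^{i-1}$. Hence $h_{i+1}(v)-h_{i-1}(v)\ge2^{i-2}$, and $j=i$ or $j=i+1$ works.

For an active $v$ of level $j$, define the cap $\Gamma(v,s)=\{z\in P_j:v\cdot z\ge h_j(v)-s\}$.

\begin{lemma}\label{lem:caps}
We have $\mu(\Gamma(v,2s))\le2^m\mu(\Gamma(v,s))$. For $0<\tau\le1$ we have $\mu(\Gamma(v,\tau\|v\|))\ge11^{-m}\tau^{(m+1)/2}$.
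\end{lemma}

\begin{proof}
Shrinking $\Gamma(v,2s)$ by a factor of two toward a maximizer of $v$ maps it into $\Gamma(v,s)$.

For the second claim, let $x$ maximize $v$ over $K_j$. The cap contains $(x+y)/2$ whenever $y\ge0$, $|y|\le1/\sqrt m$ and $v\cdot y\ge(1-\tau)|v|/\sqrt m$. The ball of radius $1/\sqrt m$ contains $[-1/m,1/m]^m$, so its measure is at least $m!(2/m)^m\ge(2/e)^m$. Passing to its cap loses at most the factor in \eqref{eq:ballcap}. Requiring $y\ge0$ loses at most $2^m$, since taking absolute values of coordinates cannot decrease $v\cdot y$. Halving loses another $2^m$. Finally, $4e<11$.
\end{proof}

This already suffices for very small $C$.

\begin{lemma}\label{lem:price}
$\Rev(\D)=O(L^\theta)\PRev(\D)$.
\end{lemma}

\begin{proof}
Inactive valuations contribute at most $2$. For each nonempty level $j$, let $v_j$ be a valuation of that level with least norm, and let $\gamma_j=G_j/\|v_j\|\le1$. The level contributes at most $32\gamma_j\PRev(\D)$. Up to a null set, $\Gamma(v_j,G_j)$ lies in $P_j\setminus P_{j-1}$. Lemma~\ref{lem:caps} thus gives $\sum_j\gamma_j^{(m+1)/2}\le11^m$. By H\"older's inequality, $\sum_j\gamma_j\le121L^\theta$.
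\end{proof}

\subsection{Fewer Buyers at Higher Prices}

Fix an integer $1\le\ell\le L$, and put
\[
k=\lceil L/\ell\rceil,\qquad\tau=1/\ell,\qquad V=25^{-m}\tau^{(m+1)/2}.
\]
For an active $v$ of level $j$, define its \emph{depth} $\eta=\eta(v)$ by $\mu(\Gamma(v,\eta))=V$. By Lemma~\ref{lem:caps}, $\Gamma(v,2\eta)$ has smaller measure than $\Gamma(v,\tau\|v\|)$. In particular it is not all of $P_j$. Hence
\begin{equation}\label{eq:depth}
2\eta<\tau\|v\|,\qquad 2\eta<h_j(v).
\end{equation}

The \emph{class} of $v$ is the least integer $b\ge0$ with $\eta\le2^{b-1}G_j$. We will charge a buyer of class $b$ about $2^b$ times its original payment. Its \emph{zone} $X(v)$ is $\Gamma(v,\eta)$ if $b=0$, and $\Gamma(v,2\eta)$ otherwise. Thus $\mu(X(v))\le V_b$, where $V_0=V$ and $V_b=2^mV$ for $b\ge1$.

The next lemma gives each buyer a large set of suitable lotteries, such that no lottery is wanted at too many levels.

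\begin{lemma}\label{lem:target}
There are sets $T(v)\subseteq\Gamma(v,\eta(v))$, of measure $V$ in class $0$ and at least $2^{-2m-1}V$ in the other classes, such that for every $z$ the set
\[
J_b(z)=\{j(v):v\text{ has class }b\text{ and }z\in T(v)\}
\]
has at most $\kappa_b$ elements. Here $\kappa_0=1$, and $\kappa_b=c^m2^{b(m+1)/2}$ for $b\ge1$, with $c\ge1$ an absolute constant.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(v,\eta(v))$. In class $0$ take $T(v)=\Gamma$. This set lies in $P_{j(v)}\setminus P_{j(v)-1}$, so $z$ determines the level.

Now let $b\ge1$. For a convex set $P$ and $z\in P$, let $S(P,z)=(P-z)\cap(z-P)$. This is the Macbeath region of $z$, moved to the origin. For fixed $x\in\Gamma$, the points $a$ with $2a-x\in\Gamma$ form the set $(x+\Gamma)/2\subseteq\Gamma$. By Fubini's theorem,
\[
\int_\Gamma\mu(S(\Gamma,a))\,d\mu(a)=2^{-m}V^2.
\]
The integrand is at most $V$. So it is at least $2^{-m-1}V$ on a set $\Gamma^*\subseteq\Gamma$ of measure at least $2^{-m-1}V$. Let $y(v)$ maximize $v$ over $P_{j(v)}$, and put $T(v)=(y(v)+\Gamma^*)/2$. This set has the required measure.

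Let $z=(y(v)+a)/2$ with $a\in\Gamma^*$, and let $S=S(P_{j(v)},z)$. We have four properties.
\begin{enumerate}
\item $y(v)-z\in S$, because $2z-y(v)=a$.
\item $\mu(S)\ge2^{-2m-1}V$, because $S\supseteq\frac12S(\Gamma,a)$.
\item $v/\eta(v)\in S^\circ$, because $v\cdot z\ge h_{j(v)}(v)-\eta(v)$.
\item $\mu(S)\le2^mV$, because property 3 and the symmetry of $S$ give $z+S\subseteq\Gamma(v,2\eta(v))$.
\end{enumerate}

Fix $z$, list $J_b(z)$ as $j_1<\dots<j_n$, and choose corresponding valuations $v_1,\dots,v_n$. The bodies $S(P_{j_i},z)$ increase with $i$, and the ratio of the last volume to the first is at most $2^{3m+1}\le16^m$. The points $y_i=y(v_i)-z$ lie in the last body. The vectors $u_i=v_i/\eta(v_i)$ lie in the polar of the first. For $i'<i$, \eqref{eq:level} gives
\[
u_i\cdot(y_i-y_{i'})\ge G_{j_i}/\eta(v_i)\ge2^{1-b}.
\]
Lemma~\ref{lem:chain} now bounds $n$.
\end{proof}

A \emph{$b$-menu} is one whose nonzero entries have the form $(z,2^{b-2}G_j)$ with $z\in P_j$. We call $j$ the level of the entry. Such a menu \emph{serves} a valuation $v$ of class $b$ if one entry of level $j(v)$ has its lottery in $T(v)$, and no other nonzero entry has its lottery in $X(v)$.

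\begin{lemma}\label{lem:serve}
A valuation $v$ of class $b$ that is served by a $b$-menu pays at least $2^{b-7}\Rev(M,v)$.
\end{lemma}

\begin{proof}
Let $j=j(v)$. The serving lottery is worth at least $h_j(v)-\eta$ to the buyer. Every cheaper entry, including $(0,0)$, has its lottery in $P_{j-1}$.

If $b=0$, such a lottery is worth at most $h_j(v)-G_j$, so the margin is at least $G_j/2$. If $b\ge1$, it lies outside $X(v)$; for the zero lottery this is \eqref{eq:depth}. The margin then exceeds $\eta>2^{b-2}G_j$. In both cases the margin exceeds the price of the serving entry. So the buyer pays at least $2^{b-2}G_j$, and \eqref{eq:level} finishes the proof.
\end{proof}

\subsection{Guessing a Good Menu}

\begin{proposition}\label{prop:guess}
There is a distribution $\pi$ on menus with at most $1/V$ nonzero entries, depending only on $m$, $L$ and $\ell$, with the following property. For every finitely supported $\D$, either $\PRev(\D)=\Omega(k^{-\theta})\Rev(\D)$, or a menu drawn from $\pi$ earns $\Omega(k^{-\theta})\Rev(\D)$ with probability at least $2^{-\Lambda}$, where
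\[
\Lambda=2^{O(m)}\ell^{(m+1)/2}+O(\log2L).
\]
\end{proposition}

\begin{proof}
Let $B$ be the least nonnegative integer with $2^{B+B_0}\ge k^{2/(m+1)}$, where $B_0$ is a large absolute constant fixed below. For $0\le b\le B$ put
\[
n_b=\left\lceil\frac1{4V_b(B-b+1)}\right\rceil.
\]
A \emph{slot} is a lottery $z$ together with a label, which is either a level $j$ or blank. Given $b$, a list of slots defines the menu with an entry $(z,2^{b-2}G_j)$ for each nonblank slot.

\medskip\noindent\emph{The guess.}
For a compact set $P$ let $F_P(z)=\max_{y\in P}\min_i(y_i-z_i)$. This is increasing in $P$ and $1$-Lipschitz in $P$ for the Hausdorff distance. Also $F_P(z+s\one)=F_P(z)-s$. For $1\le a\le\ell$, \emph{block} $a$ consists of the levels $(a-1)k<j\le ak$.

To draw from $\pi$, choose $b\in\{0,\dots,B\}$ and $\tilde P_0,\dots,\tilde P_\ell\in\mathcal N_\tau$ uniformly and independently. Let $W(z)$ be the union of the blocks $a$ with
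\[
F_{\tilde P_{a-1}}(z)\le2\tau\quad\text{and}\quad F_{\tilde P_a}(z)\ge-\tau.
\]
Then draw $n_b$ independent slots. In each, $z$ is uniform in $\Delta$. With probability $1/2$ the label is blank, and otherwise it is uniform in $W(z)$ (blank if $W(z)$ is empty).

With probability $|\mathcal N_\tau|^{-\ell-1}$ we draw a prescribed tuple in which each $\tilde P_a$ is within $\tau$ of $P_{ak}$. Condition on that tuple. We claim that
\begin{equation}\label{eq:window}
J_b(z)\subseteq W(z),\qquad \Ex_z|W(z)|\le(1+6m^2)k.
\end{equation}

Suppose $z\in T(v)$ and $j=j(v)$, and let $s=F_{P_j}(z)\ge0$. Then $h_j(v)\ge v\cdot z+s\|v\|$, so $s\le\tau$ by \eqref{eq:depth}. Monotonicity and the Lipschitz property now place the block of $j$ in $W(z)$.

For the second claim, every block $a$ of $W(z)$ other than the last has $|F_{P_{ak}}(z)|\le3\tau$. Each $z\in\Delta$ can be written as $z'+s\one$, with $z'$ in one of the $m$ coordinate facets of $\Delta$. For fixed $z'$, the condition confines $s$ to an interval of length $6\tau$. It therefore holds with probability at most $m!\cdot m\cdot6\tau/(m-1)!=6m^2\tau$. Summing over the $\ell$ blocks proves \eqref{eq:window}.

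\medskip\noindent\emph{The informed experiment.}
Let $\nu_b$ also draw $n_b$ independent slots with $z$ uniform in $\Delta$. It assigns each label in $J_b(z)$ with probability $1/\kappa_b$, and the blank label otherwise. The result is a $b$-menu. For one slot, the likelihood ratio of $\nu_b$ to the guess (given $b$ and the tuple) is at most
\[
R(z)=2\max\{1,|W(z)|/\kappa_b\}\le4L.
\]
Since $k/\kappa_b\le2^{(B-b+B_0)(m+1)/2}$, Jensen's inequality and \eqref{eq:window} give $\Ex\log R(z)=O(m(B-b+1))$. Call an outcome \emph{typical} if
\[
\sum_{i}\log R(z_i)\le\Lambda_b:=4(n_b-1)\Ex\log R(z)+\log4L.
\]
By the choice of $n_b$, we have $\Lambda_b=O(m/V)+\log4L$.

Fix $v$ of class $b$ and a slot $i$. With probability $\mu(T(v))/\kappa_b$, this slot has $z_i\in T(v)$ and label $j(v)$. The other slots are independent of it. With probability at least $3/4$ they all avoid $X(v)$, because $(n_b-1)V_b\le1/4$. With probability at least $3/4$ their values of $\log R$ sum to at most $4(n_b-1)\Ex\log R(z)$, by Markov's inequality. If all of this happens, the outcome is typical and serves $v$. These events are disjoint for different $i$, since $T(v)\subseteq X(v)$. Hence
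\[
\nu_b(\text{typical and serves }v)\ge\frac{\mu(T(v))}{8V_b\kappa_b(B-b+1)}.
\]

Let $r_b$ be the revenue that $M$ earns from class $b$. By Lemmas~\ref{lem:target} and~\ref{lem:serve}, the expected revenue under $\nu_b$, counting only typical outcomes, is at least $r_b/\alpha_b$, where
\[
\alpha_0=2^{10}(B+1),\qquad
\alpha_b=2^{11}(8c)^m\,2^{b(m-1)/2}(B-b+1)\quad(b\ge1).
\]
We have $\alpha_0=O(\log2k)=O(k^\theta)$. If $B\ge1$, then $2^B<2^{1-B_0}k^{2/(m+1)}$, and so
\[
\sum_{b=1}^B\alpha_b=O\big((8c)^m2^{B(m-1)/2}\big)=O\big((8c)^m2^{(1-B_0)(m-1)/2}k^\theta\big).
\]
Choose $B_0\ge1+4\log(8c)$. Since $(m-1)/2\ge m/4$, we get $\alpha:=\sum_{b=0}^B\alpha_b=O(k^\theta)$.

\medskip\noindent\emph{Conclusion.}
A valuation of class greater than $B$ has $\eta>2^{B-1}G_j$. By \eqref{eq:level} and \eqref{eq:depth}, it pays at most $2^{6-B}\tau\|v\|$ in $M$. By \eqref{eq:prev}, these valuations and the inactive ones together contribute
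\[
O(1+2^{-B}k)\PRev(\D)=O(k^\theta)\PRev(\D).
\]
If they account for half of $\Rev(\D)$, the first alternative holds.

Otherwise some $b\le B$ has $r_b/\alpha_b\ge\Rev(\D)/(2\alpha)$. No menu earns more than $\Rev(\D)$. So with $\nu_b$-probability at least $1/(4\alpha)$, the outcome is typical and earns at least $\Rev(\D)/(4\alpha)$. Changing measure, $\pi$ earns this much with probability at least
\[
\frac{|\mathcal N_\tau|^{-\ell-1}\,2^{-\Lambda_b}}{4\alpha(B+1)}.
\]
Lemma~\ref{lem:net} gives the stated bound on $\Lambda$.
\end{proof}

\subsection{From Guesses to a Language}\label{sec:language}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first round an arbitrary $\D$ to one of finitely many distributions. If $2^{j-1}\le\|v\|<2^j$, round each coordinate down to the form $1+i2^j/L$ with integer $i\ge0$. There are at most $N=(L+1)^{m+1}$ possible results. Round their probabilities down to multiples of $1/\lceil NH\rceil$, and give the leftover mass to $\one$. Call the result $\D'$. By \eqref{eq:prev}, there is a coupling with
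\[
\Ex\|v-v'\|\le2\Ex\|v\|/L+1=O(\PRev(\D)).
\]
Fact~\ref{fact:psi} then gives, for every menu $M$,
\begin{equation}\label{eq:round}
\begin{aligned}
\Rev(M,\D)&\le2\Rev(M/2,\D')+O(\PRev(\D)),\\
\Rev(M,\D')&\le2\Rev(M/2,\D)+O(\PRev(\D)).
\end{aligned}
\end{equation}
The number of possible $\D'$ is at most $N^*=(NH+2)^N$, and $\ln N^*=(2L)^{O(m)}$.

Draw $\lceil2^\Lambda(1+\ln N^*)\rceil$ independent menus from $\pi$. By Proposition~\ref{prop:guess} and a union bound, some outcome has the following property. For every $\D'$, a drawn menu or a uniform price earns $\Omega(k^{-\theta})\Rev(\D')$. Let the language list $M/2$ for each drawn $M$, together with the uniform prices $1,2,\dots,2^L$. An index into this list takes at most $c_1^m\ell^{(m+1)/2}+O(m\log2L)$ bits, for an absolute constant $c_1\ge25$.

Let $Y$ be the best revenue of a listed menu from $\D$. Then $Y\ge\PRev(\D)/2$. By the second line of \eqref{eq:round}, every drawn menu and every uniform price earns $O(Y)$ from $\D'$. Hence $\Rev(\D')=O(k^\theta)Y$. The first line then gives $\Rev(\D)=O(k^\theta)Y$.

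If $C\ge c_1^m$, take $\ell=\min\{L,\lfloor(C/c_1^m)^{2/(m+1)}\rfloor\}$. Then $k=O(1+L/C^{2/(m+1)})$, so $k^\theta=O(\rho)$. The drawn menus have at most $1/V\le C$ nonzero entries. If $C<c_1^m$, then $\rho=\Omega(L^\theta)$. In that case list only the uniform prices, and use Lemma~\ref{lem:price} in place of Proposition~\ref{prop:guess}.
\end{proof}

\section{Lower Bounds for Auction and Sample Complexity}\label{sec:lower}

\subsection{The Random Distribution}

Let $d=m-1$. The construction has two integer parameters, $1\le L\le\log H$ and $r\ge1$. Put $s_j=2^{j-L-1}H$ for $1\le j\le L+1$. For $y\in[0,1]^d$ put
\[
w(y)=(1+y_1,\dots,1+y_d,1).
\]
Divide $[0,1]^d$ into $q=r^d$ cubical cells of side $1/r$. For each level $j\le L$ and each cell $Q$, choose an independent uniform point $y_{j,Q}\in Q$. Let $v_{j,Q}=s_jw(y_{j,Q})\in[1,H]^m$.

The distribution $\D$ gives $v_{j,Q}$ probability $1/(2qs_j)$. These probabilities sum to at most $1$, and the rest goes to $\one$. Define the \emph{score} of a menu by
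\[
\Phi(M)=\frac1q\sum_{j,Q}\frac{\Rev(M,v_{j,Q})}{s_j}.
\]
Then $\Phi(M)/2\le\Rev(M,\D)\le\Phi(M)/2+1$.

For a menu $M$, define functions on the cube by
\[
f_j(y)=U_M(s_jw(y))/s_j\in[0,2],\qquad g_j=f_{j+1}-f_j.
\]
Fact~\ref{fact:psi} and telescoping give
\begin{equation}\label{eq:g}
0\le\frac{\Rev(M,s_jw(y))}{s_j}\le2g_j(y),\qquad\sum_{j=1}^Lg_j(y)\le2.
\end{equation}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L=\lfloor\log H\rfloor$ and $r=\lceil(d^2C)^{1/(m+1)}\rceil\le4C^{1/(m+1)}$. By Lemmas~\ref{lem:high} and~\ref{lem:low} below, with positive probability some menu has score at least $(L/r^2)^\theta/144$, while all auctions of complexity at most $C$ have score at most $35$. The ratio of revenues is then $\Omega((\log H/C^{2/(m+1)})^\theta)$. It is also at least $1$, so it is $\Omega(\rho)$.
\end{proof}

\begin{lemma}\label{lem:high}
With probability at least $8/9$, some menu has score at least $(L/r^2)^\theta/144$.
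\end{lemma}

\begin{proof}
Let $\gamma=\frac1{18}(Lq)^{-2/(m+1)}$, so that $\gamma L=(L/r^2)^\theta/18$. Put level $j$ in \emph{layer} $a=\lfloor(j-1)/\lceil\gamma L\rceil\rfloor$. Then $0\le a\gamma\le1$.

Call $y_{j,Q}$ \emph{isolated} if no point from another level of its layer is within distance $\sqrt{d\gamma}$ of it. A ball of this radius in $\RR^d$ has volume at most $(2\pi e\gamma)^{d/2}\le(18\gamma)^{d/2}$. The expected number of such nearby points is thus at most $\gamma Lq(18\gamma)^{d/2}=1/18$. By Markov's inequality, with probability at least $8/9$ at least half of all points are isolated.

For each point $y=y_{j,Q}$, in layer $a$, offer at price $\gamma s_j/4$ the lottery $x$ defined by
\[
x_i=\frac{y_i}{2d}\quad(i\le d),\qquad\sum_{i=1}^mx_i=\frac14\Big(3+a\gamma-\frac{|y|^2}d\Big).
\]
The total lies in $[1/2,1]$ and the first $d$ coordinates sum to at most $1/2$, so $x\in\Delta$. For every $y'$,
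\[
w(y')\cdot x=\frac14\Big(3+a\gamma+\frac{|y'|^2-|y-y'|^2}{d}\Big).
\]
An isolated buyer of level $j$ therefore values its own lottery at least $\gamma s_j/4$ above the zero lottery and above every lottery of a lower level. So it pays at least $\gamma s_j/4$. The score is at least $\gamma L/8$.
\end{proof}

By \eqref{eq:g}, the integrals of the $g_j$ sum to at most $2$. The next lemma says that, above a small threshold, their maxima over cells obey a similar bound. Its constant must be independent of the dimension for our bounds to be tight.

\begin{lemma}\label{lem:max}
Let $\tau=d^2/(2r^2)$. For every menu,
\[
\frac1q\sum_{j=1}^L\sum_Q\Big(\max_Qg_j-\tau\Big)^+\le2e.
\]
\end{lemma}

\begin{proof}
On $Z=[0,1+1/d]^d$ consider the Moreau envelopes
\[
\phi_j(z)=\min_{y\in[0,1]^d}\Big(f_j(y)+\frac d2|y-z|^2\Big).
\]
They increase with $j$, and $\phi_{L+1}-\phi_1\le2$. Also $\vol(Z)\le e$. We will show that for all $j$ and $\lambda>0$,
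\begin{equation}\label{eq:levelset}
\frac1q\,\#\{Q:\max_Qg_j\ge\tau+\lambda\}\le\vol\{z\in Z:\phi_{j+1}(z)-\phi_j(z)\ge\lambda\}.
\end{equation}
Integrating over $\lambda$ and summing over $j$ then proves the lemma.

In each closed cell counted on the left, choose a point where $g_j\ge\tau+\lambda$. Call the distinct chosen points $y^1,\dots,y^n$. Let $\xi^i\in[0,1]^d$ be the first $d$ coordinates of the lottery bought by $s_{j+1}w(y^i)$. This is a subgradient of the convex function $f_{j+1}$ at $y^i$. Hence $(\xi^i-\xi^{i'})\cdot(y^i-y^{i'})\ge0$.

Let $A_i$ consist of the points of $[0,1]^d$ that are within $\sqrt d/r$ of $y^i$, and strictly closer to $y^i$ than to any other chosen point. Up to a null set, these sets cover the counted cells. If $y\in A_i$ and $y'\in A_{i'}$ with $i\ne i'$, then $(y-y')\cdot(y^i-y^{i'})>0$. It follows that the translates $A_i+\xi^i/d$ are disjoint subsets of $Z$.

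Let $z=y+\xi^i/d$ with $y\in A_i$. Bound $f_{j+1}$ from below by its tangent plane at $y^i$, and minimize over all of $\RR^d$. This gives
\[
\phi_{j+1}(z)\ge f_{j+1}(y^i)+\xi^i\cdot(y-y^i)+\frac{|\xi^i|^2}{2d}.
\]
Using $y^i$ as the candidate in the definition of $\phi_j$ gives
\[
\phi_j(z)\le f_j(y^i)+\frac d2|y-y^i|^2+\xi^i\cdot(y-y^i)+\frac{|\xi^i|^2}{2d}.
\]
The difference is at least $g_j(y^i)-\tau\ge\lambda$, which proves \eqref{eq:levelset}.
\end{proof}

\begin{lemma}\label{lem:low}
Suppose $r^{m+1}\ge d^2C$. With probability at least $1/2$, every auction of complexity at most $C$ has score at most $35$.
\end{lemma}

\begin{proof}
Fix an auction, and let $\tau$ be as in Lemma~\ref{lem:max}. The variable
\[
X=\sum_{j,Q}\min\{g_j(y_{j,Q})/\tau,\,1\}
\]
is a sum of independent terms in $[0,1]$. By \eqref{eq:g}, its mean is at most $2q/\tau$. The Chernoff bound says that $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\Ex X$. Since $q/\tau=2r^{m+1}/d^2\ge2C$, we get $\Pr[X\ge12q/\tau]\le2^{-24C}$.

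By a union bound, with probability at least $1/2$ all of the fewer than $2^{C+1}$ auctions have $X<12q/\tau$. For each of them, \eqref{eq:g} and Lemma~\ref{lem:max} give $\Phi\le2(12+2e)<35$.
\end{proof}

\subsection{The Lower Bound for Sampling}

\begin{proposition}[Lower bound of Theorem~\ref{thm:samples}]
Every algorithm that receives $t$ samples has ratio $\Omega(\min\{m,\log H\}\min\{1,H/t\}^{2/m})$, and also ratio $\Omega(\log^+(H/t))$.
\end{proposition}

\begin{proof}
For the first bound, use the random distribution with $L=\lfloor\min\{m,\log H\}\rfloor$ and $r=\lceil(L2^Lt/H)^{1/d}\rceil$. Generate each sample by first drawing its index $(j,Q)$, or the valuation $\one$, independently of the points. A given index is drawn at least once with probability at most $t/(2qs_1)\le1/L$. Conditioned on its not being drawn, the output $M$ is independent of $y_{j,Q}$. With $g_j$ defined from $M$, \eqref{eq:g} therefore gives
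\[
\Ex\frac{\Rev(M,v_{j,Q})}{s_j}\le\frac2L+2q\,\Ex\int_Qg_j.
\]
Summing, $\Ex\Phi(M)\le6$, so $\Ex\Rev(M,\D)\le4$. By Lemma~\ref{lem:high}, $\Ex\Rev(\D)=\Omega((L/r^2)^\theta)$. Since $L\le m$, we have $r=O(\max\{1,t/H\}^{1/d})$ and $L^\theta=\Omega(L)$. The ratio is thus $\Omega(L\min\{1,H/t\}^{2/(m+1)})$, which implies the first bound.

For the second bound, let $L=\lfloor\frac14\log(H/t)\rfloor$. We may assume $L\ge1$. Then $s_1\ge t2^{3L}\ge tL^2$. Choose $j\le L$ uniformly. Let the valuation be $s_j\one$ with probability $L/s_j$, and $\one$ otherwise. The optimal revenue lies between $L$ and $L+1$.

The sample contains $s_j\one$ with probability at most $1/L$, so this event contributes at most $2$ to the algorithm's revenue. On the sample $(\one,\dots,\one)$, the distribution of the output $M$ does not depend on $j$. Averaged over $j$, its revenue is at most $1+\sum_j\Rev(M,s_j\one)/s_j\le5$, by \eqref{eq:g} at $y=0$. The ratio is therefore at least $L/7$.
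\end{proof}

\end{document}
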